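\documentclass[letterpaper,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\mc}{\mathcal}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Direct Proof of the KL Bound for Guided Speculative Inference with Multiple Draft Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Rowan and Khisti \cite{rowan2026}, which bounds the KL divergence between a reward-tilted language model and the output of a \emph{multiple importance sampling} (MIS) scheme built on several draft models.
Existing routes to this bound first estimate the probability of each output, or first control the stronger $\chi^2$ divergence.
We show that neither is needed: the theorem follows by applying $\log u \leq u - 1$ to two ratios and taking one expectation.
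The proof covers every valid MIS scheme with the original constants.
Changing one parameter in it also gives a bound that remains useful when the $\chi^2$ divergence is infinite.
\end{abstract}

\section{Introduction}
The answers of a large language model can be improved at test time by generating several candidates for each reasoning step and letting a reward model choose among them.
\emph{Soft best-of-$N$} (BoN) sampling \cite{verdun2025} randomizes this choice so that the output approximates a reward-tilted version of the model.
\emph{Guided Speculative Inference} (GSI) \cite{geuter2025} lowers the cost by taking the candidates from a small drafter.
Rowan and Khisti \cite{rowan2026} recently used MIS to allow several drafters, none of which has to cover the target by itself.

All three methods come with a KL guarantee.
The obstacle in proving one is that the selection probabilities have a random denominator, which makes the output distribution hard to compute.
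In this work we prove the MIS guarantee \cite[Th.~1]{rowan2026} without computing or estimating that distribution.
We use only the fact that the likelihood ratio between target and output, evaluated at the output, has mean one.

\section{Problem Setup and Related Work}\label{sec:setup}
We keep the notation of \cite{rowan2026} and fix a prompt.
Reasoning steps belong to the countable set $\mc{X}^\ast$ of finite token sequences, and logarithms are natural.
A base model $\pi_b$, a reward $r : \mc{X}^\ast \to [0,R]$ and a parameter $\beta > 0$ define the target
\begin{equation}
    \pi^\ast(x) = \pi_b(x) e^{\beta r(x)} / Z, \quad Z = \E_{X \sim \pi_b}[e^{\beta r(X)}].
\end{equation}
The target has the same support as $\pi_b$, and since $Z \geq 1$,
\begin{equation}
    \pi^\ast(x) \leq e^{\beta R} \pi_b(x). \label{eqn:tilt}
\end{equation}
We write $Y$ for the output of a sampler and $\tilde{\pi}$ for its distribution.

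\subsection{Soft BoN Sampling and GSI}
Soft BoN resamples one of $N$ independent draws from $\pi_b$ with probability proportional to $e^{\beta r}$.
Verdun et al.\ \cite{verdun2025} proved that
\begin{equation}
    \KL(\pi^\ast \Vert \tilde{\pi}) \leq \log\biggl( 1 + \frac{\Var_{X \sim \pi_b}(e^{\beta r(X)})}{N Z^2} \biggr). \label{eqn:sbon}
\end{equation}
GSI draws instead from a drafter $\pi_s$ that covers $\pi_b$ and uses the weights $\pi^\ast / \pi_s$.
The guarantee of Geuter et al.\ \cite{geuter2025} is
\begin{equation}
    \KL(\pi^\ast \Vert \tilde{\pi}) \leq \log \frac{e^{2 \beta R}(\chi^2(\pi_b \Vert \pi_s) + 1) + N - 1}{N}. \label{eqn:gsi}
\end{equation}

The proof in \cite{rowan2026} extends these analyses.
It conditions on each candidate in turn and applies Jensen's inequality to the weights of the others, which yields a lemma bounding $\tilde{\pi}(x)$ from below.
It then simplifies the resulting nested reciprocals with a second Jensen inequality, an estimate of the leave-one-out sums and the weighted arithmetic-harmonic mean inequality.
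Huggins and Roy \cite{huggins2019} had used similar pointwise lower bounds for sequential Monte Carlo.

\subsection{Variance Bounds for Resampling}\label{sec:variance}
A second line of work relates the quality of a resampled point to the variance of the total weight $\hat{Z}$.
Lin et al.\ \cite{lin2022} use this variance as a convergence criterion for resampling with MIS weights.
Lew et al.\ \cite[Th.~3]{lew2022} decompose the relative variance of an importance weight into a $\chi^2$ divergence and a nonnegative remainder.
Closest to our work, Prada-Corral et al.\ \cite[Th.~5.1]{prada2026} show that sampling in proportion to a nonnegative unbiased estimate of the unnormalized target gives
\begin{equation}
    \chi^2(\pi^\ast \Vert \tilde{\pi}) \leq \frac{\Var(\hat{Z})}{Z^2}, \quad
    \KL(\pi^\ast \Vert \tilde{\pi}) \leq \log \frac{\E[\hat{Z}^2]}{Z^2}. \label{eqn:variance}
\end{equation}
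Their application is to determinantal point processes, but \eqref{eqn:variance} and a variance calculation also imply the MIS guarantee.
This is the shortest earlier route that we know.
We do not invoke \eqref{eqn:variance}.
Our proof reaches its second inequality without the first, and we claim no novelty for that inequality itself.

\subsection{Extended-Space Arguments}\label{sec:extended}
The ratio $\hat{Z}/Z$ is a likelihood ratio on the space of all the sampler's random choices.
This observation underlies particle MCMC \cite{andrieu2010}, and Domke and Sheldon \cite{domke2019} combine it with the chain rule to bound the KL divergence in the opposite direction.
We borrow from this literature the idea of comparing $\pi^\ast / \tilde{\pi}$ with the total weight.
We carry out the comparison with $\log u \leq u - 1$, as in the classical proofs of Gibbs' inequality and the log-sum inequality, so no extended distribution has to be built.

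\section{Resampling from Multiple Draft Models}
Let $\pi_s^{(1)}, \ldots, \pi_s^{(N)}$ be draft models, not necessarily distinct.
Functions $m_1, \ldots, m_N : \mc{X}^\ast \to [0, \infty)$ form a \emph{valid MIS scheme} if, for every $x \in \supp \pi_b$,
\begin{equation}
    \sum_{i=1}^{N} m_i(x) = 1, \quad \text{and} \quad m_i(x) = 0 \text{ if } \pi_s^{(i)}(x) = 0. \label{eqn:valid}
\end{equation}
The sampler of \cite{rowan2026} has three steps.
\begin{enumerate}
    \item Draw independent candidates $X^{(i)} \sim \pi_s^{(i)}$, $1 \leq i \leq N$.
    \item Form the weights and their total,
    \begin{equation}
        W_i = \frac{m_i(X^{(i)}) \pi^\ast(X^{(i)})}{\pi_s^{(i)}(X^{(i)})}, \quad W = \sum_{i=1}^{N} W_i.
    \end{equation}
    \item Pick $i$ with probability $W_i / W$ and return $Y = X^{(i)}$.
\end{enumerate}
An implementation works with $Z W_i$, which gives the same selection probabilities and does not require knowing $Z$.
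The third step is undefined when $W = 0$.
We allow any output on that event, and our bounds hold however it is chosen.

\subsection{Theoretical Analysis}
Define
\begin{equation}
    V = \sum_{x \in \mc{X}^\ast} \sum_{i=1}^{N} \frac{m_i(x)^2 \pi_b(x)^2}{\pi_s^{(i)}(x)}.
\end{equation}
By \eqref{eqn:valid}, a term with zero denominator has zero numerator, and we count it as zero.
The main result is the following, proved in Appendix~A.

\begin{theorem}[Rowan and Khisti]\label{thm:main}
Every valid MIS scheme has
\begin{equation}
    \KL(\pi^\ast \Vert \tilde{\pi}) \leq \log\bigl( e^{2 \beta R} V + 1 \bigr). \label{eqn:main}
\end{equation}
\end{theorem}

The proof rests on one scalar inequality.
For $\ell, w, c > 0$, adding $\log u \leq u - 1$ at $u = \ell / w$ and at $u = w / c$ gives
\begin{equation}
    \log \frac{\ell}{c} \leq \frac{\ell}{w} + \frac{w}{c} - 2. \label{eqn:scalar}
\end{equation}
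We take $\ell$ to be the value of $\pi^\ast / \tilde{\pi}$ at the $i$th candidate, $w = W$ and $c = \E[W^2]$.
We then multiply by $W_i$, sum over $i$ and take expectations.
The left side becomes $\KL(\pi^\ast \Vert \tilde{\pi}) - \log c$.
On the right, the factor $W_i / W$ is exactly the selection probability, so the three terms add up to at most $1 + 1 - 2 = 0$.

The reward guarantee \cite[Th.~2]{rowan2026} follows as it does there.
The reward gap is at most $R$ times the total variation distance, so Pinsker's inequality $D_{\mathrm{TV}} \leq \sqrt{\KL / 2}$ gives
\begin{equation}
    \E_{\pi^\ast}[r] - \E_{\tilde{\pi}}[r] \leq R \sqrt{\tfrac{1}{2} \log\bigl( e^{2 \beta R} V + 1 \bigr)}.
\end{equation}

The parameter $c$ in \eqref{eqn:scalar} may also depend on the candidate.
Taking $c = 1 + W_i$ removes the need for second moments, as we show in Appendix~B.
The resulting bound is not stated in \cite{rowan2026}, although it can also be derived from Lemma~1 there.

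\begin{theorem}\label{thm:log}
Every valid MIS scheme has
\begin{equation}
    \KL(\pi^\ast \Vert \tilde{\pi}) \leq \sum_{i=1}^{N} \E[W_i \log(1 + W_i)]. \label{eqn:log}
\end{equation}
\end{theorem}

\subsection{Special Cases of the MIS Weights}
\subsubsection{Uniform Weights}
Appendix~A shows that $\KL(\pi^\ast \Vert \tilde{\pi}) \leq \log \E[W^2]$.
If all drafters equal $\pi_s$ and $m_i = 1/N$, then
\begin{equation}
    \E[W^2] = 1 + \chi^2(\pi^\ast \Vert \pi_s) / N.
\end{equation}
Setting $\pi_s = \pi_b$ recovers \eqref{eqn:sbon}, and applying \eqref{eqn:tilt} recovers \eqref{eqn:gsi}.

\subsubsection{The Balance Heuristic}
Let $\psi = \frac{1}{N} \sum_i \pi_s^{(i)}$.
The balance heuristic $m_i = \pi_s^{(i)} / (N \psi)$ minimizes $V$ \cite[Th.~3]{rowan2026}.
For completeness we recall the pointwise minimization behind this fact, which goes back to Veach and Guibas \cite{veach1995}.
For $x \in \supp \pi_b$, the Cauchy--Schwarz inequality and \eqref{eqn:valid} give
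\begin{equation}
    1 = \biggl( \sum_{i=1}^{N} m_i(x) \biggr)^2 \leq N \psi(x) \sum_{i=1}^{N} \frac{m_i(x)^2}{\pi_s^{(i)}(x)},
\end{equation}
with equality for the balance heuristic.
The least possible value of $V$ is therefore $(\chi^2(\pi_b \Vert \psi) + 1) / N$.

\section{Comparison with Earlier Proofs}
Relative to \cite{rowan2026}, our proof of Theorem~\ref{thm:main} drops the lemma on the output distribution, the conditioning on individual candidates and the leave-one-out sums.
The three convexity arguments are replaced by \eqref{eqn:scalar}.

The route of Section~\ref{sec:variance} is already short, and the saving over it is smaller.
Like ours, it needs the unbiasedness of the weights and the calculation of $\E[W^2]$.
In the most economical self-contained form that we know, it then has three more steps.
First, with $A_x$ the total weight of the candidates equal to $x$, the Cauchy--Schwarz inequality gives $\pi^\ast(x)^2 \leq \tilde{\pi}(x) \E[A_x W]$.
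Second, dividing by $\tilde{\pi}(x)$ and summing bounds the $\chi^2$ divergence.
Third, Jensen's inequality converts this into a KL bound.
We replace these steps by a single expectation of \eqref{eqn:scalar}, with no estimate for individual outputs and no intermediate divergence.

The $\chi^2$ step that we skip can fail even when our argument succeeds.
To see this, enumerate $\mc{X}^\ast$ by $k \geq 1$ and take $r = 0$, $\pi_b(k) = 2^{-k}$, $m_i = 1/N$ and a common drafter $\pi_s(k) = 3 \cdot 4^{-k}$.
The output is always one of the candidates, so $\tilde{\pi} \leq N \pi_s$ and $\pi^\ast(k)^2 / \tilde{\pi}(k) \geq 1 / (3N)$ for every $k$.
Hence $\chi^2(\pi^\ast \Vert \tilde{\pi}) = \infty$ for every $N$.
The right side of \eqref{eqn:log}, however, is $\sum_k 2^{-k} \log(1 + 2^k / (3N))$, which tends to zero as $N \to \infty$ by dominated convergence.

\section{Conclusion}
We have proved the KL guarantee of Rowan and Khisti by averaging one elementary inequality for the logarithm.
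Each part of the sampler has one role: validity makes the weighted sum unbiased, independence controls the second moment of the total weight, and the selection rule absorbs the random denominator.
The same argument gives the guarantees for soft BoN and GSI, and extends to weights of infinite variance.

\onecolumn
\appendix
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\subsection{Proof of Theorem~\ref{thm:main}}
We may assume $V < \infty$.
In sums weighted by $W_i$, terms with $W_i = 0$ are omitted.
By \eqref{eqn:valid}, any function $f$ whose mean under $\pi^\ast$ is defined satisfies
\begin{equation}
    \E\biggl[ \sum_{i} W_i f(X^{(i)}) \biggr] = \sum_{x \in \supp \pi^\ast} \sum_{i} m_i(x) \pi^\ast(x) f(x) = \E_{X \sim \pi^\ast}[f(X)]. \label{eqn:unbiased}
\end{equation}
In particular $\E[W] = 1$, so independence and \eqref{eqn:tilt} give
\begin{equation}
    c := \E[W^2] = 1 + \sum_{i} \Var(W_i) \leq 1 + \sum_{i} \E[W_i^2] \leq 1 + e^{2 \beta R} V. \label{eqn:moment}
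\end{equation}
Let $L = \pi^\ast / \tilde{\pi}$ on $\supp \pi^\ast$ and $L = 0$ elsewhere.
This ratio is finite because, by \eqref{eqn:valid}, each $x \in \supp \pi^\ast$ can be drawn with positive weight and then selected.
Since $Y \sim \tilde{\pi}$, we have $\E[L(Y)] = \sum_x \pi^\ast(x) = 1$.
Therefore
\begin{align}
    \KL(\pi^\ast \Vert \tilde{\pi}) - \log c
    & \stackrel{\text{(a)}}{=} \E\biggl[ \sum_{i} W_i \log \frac{L(X^{(i)})}{c} \biggr] \nonumber \\
    & \stackrel{\text{(b)}}{\leq} \E\biggl[ \sum_{i} \frac{W_i}{W} L(X^{(i)}) \biggr] + \frac{\E[W^2]}{c} - 2 \E[W]
    \stackrel{\text{(c)}}{\leq} \E[L(Y)] + 1 - 2 = 0. \label{eqn:chain}
\end{align}
Here (a) is \eqref{eqn:unbiased} with $f = \log(L / c)$, whose mean is defined because a KL divergence always exists in $[0, \infty]$.
Step (b) is \eqref{eqn:scalar} with $\ell = L(X^{(i)})$ and $w = W$.
Step (c) is the selection rule, under which the first expectation equals $\E[L(Y) \mathbf{1}\{ W > 0 \}]$.
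Combining \eqref{eqn:moment} and \eqref{eqn:chain} proves \eqref{eqn:main}. \hfill $\blacksquare$

\subsection{Proof of Theorem~\ref{thm:log}}
Let $B$ be the right side of \eqref{eqn:log}, which we may assume is finite.
Neither \eqref{eqn:unbiased} nor the properties of $L$ used the assumption $V < \infty$.
Repeating \eqref{eqn:chain} with $1 + W_i$ in place of $c$ in the $i$th term gives
\begin{equation}
    \KL(\pi^\ast \Vert \tilde{\pi}) - B \leq \E[L(Y)] + \sum_{i} \E\biggl[ \frac{W_i W}{1 + W_i} \biggr] - 2 \stackrel{\text{(a)}}{\leq} 1 + \sum_{i} \E[W_i] - 2 = 0,
\end{equation}
where (a) holds because independence gives $\E[W \mid X^{(i)}] = W_i + \sum_{j \neq i} \E[W_j] \leq W_i + 1$. \hfill $\blacksquare$

\end{document}
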